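# On the Number of Reweighting Rounds Needed for Adaptive Lasso DAG Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** NOTEARS with adaptive Lasso (NOTEARS-AL) replaces the thresholding step of NOTEARS by one reweighted $\ell_1$ fit with penalty weights $|\widehat W_{ij}|^{-\gamma}$. We study how its guarantee depends on the number $d$ of nodes, and how far repeated reweighting can improve it. The noise is standard Gaussian, and all programs are solved exactly. On a directed path with weights $2$ and $1/2$, NOTEARS-AL fails with high probability for every penalty level when the sample size satisfies $d^2\le n\le(2^d/d^3)^{1/\gamma}$. Thresholding its initial estimate succeeds with $O(d^3)$ samples. Our main result concerns DAGs with at most $2d$ edges and weights of magnitude in $[1/2,2]$. It assumes $d^{C}\le n\le e^{cd}$ and penalty levels that exceed the noise level $n^{-(1+\gamma)/2}$ by a polynomial factor in $d$. In this setting, the worst-case number of rounds needed to recover the graph is infinite for $\gamma<1$, is $\Theta(\sqrt{d/\log n})$ for $\gamma=1$, and is $\log_\gamma(d/\log n)$ to leading order for $\gamma>1$.

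## I. Introduction

A Bayesian network encodes the dependence among $d$ variables by a directed acyclic graph (DAG). NOTEARS [2] learns such a graph by minimizing a least squares score under a smooth acyclicity constraint, and then deletes all weights below a fixed threshold.

Xu et al. [1] proposed to remove this threshold. Their method, NOTEARS-AL, computes an unpenalized estimate and uses it to weight a second, $\ell_1$-penalized fit, following the adaptive Lasso [3]. They state oracle properties for fixed $d$ and $n\to\infty$. This leaves open how large $n$ must be when $d$ grows. It also leaves open how much is gained by the standard improvement of the adaptive Lasso, which is to repeat the reweighting [4], [5].

Both questions have a special character for DAGs. Variances can grow exponentially along directed paths, even when weights and degrees are bounded. On the other hand, with unit noise variances the covariance matrix has determinant one, so only a few of its eigenvalues can be very large. We show that the balance between these two facts determines the number of rounds. For Gaussian noise and exactly solved programs, our contributions are as follows.

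1. We show that NOTEARS-AL needs exponentially many samples on a directed path, however it is tuned. On a path with the $N(0,4)$ weights used in [1], it fails for $d^2\le n\le d^{21/\gamma}$.
2. We determine the worst-case number of rounds for sparse DAGs with weights bounded above and below, for $d^C\le n\le e^{cd}$ and penalty levels polynomially above the noise level. The three exponents $\gamma=0.5,1,2$ named in [1] fall into three different regimes.
3. In the same setting with $\gamma=1$, we show that $k$ rounds require $\exp(\Theta(d/k^2))$ samples, for $k$ up to order $\sqrt{d/\log d}$.

Section II describes the model, the procedure and earlier work. Section III states the results, Section IV constructs the hard graph, and Section V concludes. The proofs are in Section VI.

## II. Related Works

### A. Linear DAG Model

The data matrix $X\in\mathbb R^{n\times d}$ satisfies
$$X=XW^*+N,\tag{1}$$
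where the support of $W^*$ is a DAG and $N$ has independent $N(0,1)$ entries. With $L=I-W^*$, each row of $X$ has covariance $\Sigma=(LL^\top)^{-1}$, and $\det\Sigma=1$. An estimate *recovers the graph* if it has the same support as $W^*$.

Let $\mathcal W_d$ be the set of such matrices with at most $2d$ nonzero entries, each of magnitude in $[1/2,2]$. This is the weight range of the NOTEARS benchmark [2].

### B. NOTEARS-AL and Its Iteration

Let $h(W)=\operatorname{Tr}(e^{W\circ W})-d$, which vanishes exactly on DAGs. The initial estimate is
$$W^{(0)}\in\arg\min_{h(W)=0}\ \frac1{2n}\|X-XW\|_F^2.\tag{2}$$
Round $r\ge1$ computes
$$W^{(r)}=\arg\min_{h(W)=0}\ \frac1{2n}\|X-XW\|_F^2+\lambda_r\sum_{i,j}\frac{|W_{ij}|}{|W^{(r-1)}_{ij}|^{\gamma}},\tag{3}$$
where entries that vanish in $W^{(r-1)}$ are held at zero. NOTEARS-AL is $W^{(1)}$, with the acyclicity constraint enforced exactly.

Fix a topological order of $W^{(0)}$ and call it the *initial order*. For $n\ge d$, each column of $W^{(0)}$ is the least squares regression of a node on its predecessors in this order. Supports can only shrink. Hence the constraint in (3) holds automatically, and (3) splits into one strictly convex problem per column.

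### C. Earlier Bounds

The model (1) is identifiable [6], and the population least squares score is minimized at $W^*$ [7]. The graph can be learned by ordering conditional variances [8]. Daskalakis, Kandiros and Yao [9] showed that $O(\log d)$ samples suffice for bounded degrees and weights bounded above and below, regardless of the condition number. Our lower bounds therefore concern the procedure and not the statistical problem. The growth of variances in simulated DAGs was emphasized in [10]. The adaptive Lasso was applied to DAGs with a known order in [11].

The closest negative result is due to van de Geer, Bühlmann and Zhou [12]. They show that the adaptive Lasso needs a weighted irrepresentable condition, and that it can need stronger signals than thresholding. Theorem 1 uses their mechanism.

On the positive side, Zhang [13] proved support recovery after $O(\log s)$ rounds of capped-$\ell_1$ reweighting, where $s$ is the sparsity. Fan, Xue and Zou [14] showed that one step for a folded concave penalty suffices, given a good initial estimate. These results use other weight functions and require control of the column norms or sparse eigenvalues. Kelner et al. [15] rescale the covariates iteratively and bound the number of iterations by the determinant of the scaling matrix. We know of no earlier result that determines the number of rounds of (3) when the variances are unrestricted.

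## III. Main Results

Throughout, $\gamma>0$ is fixed, $d$ is large, and positive constants $c,C,C_0$ depend only on $\gamma$. We write $x=d/\log n$.

### A. One Round

**Theorem 1** (Failure on a Path). *Let the graph be $1\to2\to\cdots\to d$. In each of the following cases, the probability that $W^{(1)}$ recovers the graph for some $\lambda_1\ge0$ tends to zero as $d\to\infty$.*

*(a) $W^*_{i,i+1}=2$ for $i<\lfloor d/2\rfloor$, the remaining weights are $1/2$, and $d^2\le n\le(2^d/d^3)^{1/\gamma}$.*

*(b) The weights are independent $N(0,4)$ variables, and $d^2\le n\le d^{21/\gamma}$.*

The theorem covers every rule for choosing $\lambda_1$, including the cross-validation of [1]. By contrast, thresholding $W^{(0)}$ at $0.3$ recovers every graph in $\mathcal W_d$ with high probability once $n\ge Cd^3$ (Lemma 1). In case (b), the bound of [9] gives recovery from $d^4\operatorname{polylog}(d)$ samples.

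### B. Lower Bound for Many Rounds

The sparsity condition in [1] is $\lambda_nn^{(1+\gamma)/2}\to\infty$. We impose it with a polynomial margin:
$$\lambda_r\ge d^{C_0}\,n^{-(1+\gamma)/2}\qquad\text{for all }r.\tag{4}$$

**Theorem 2** (Necessary Rounds). *There are $c,C,C_0$ with the following property. Let $d^C\le n\le e^{cd}$, and put*
$$K=\begin{cases}\infty,&\gamma<1,\\ \lfloor c\sqrt x\rfloor,&\gamma=1,\\ \lfloor\log_\gamma(cx/\log x)\rfloor,&\gamma>1.\end{cases}$$
*There is $W^*\in\mathcal W_d$ with in-degrees at most five for which the following holds with probability at least $1-C/d$. For every sequence $(\lambda_r)$ satisfying (4), no $W^{(k)}$ with $1\le k\le K$ recovers the graph.*

The penalty levels may depend on the data and on $W^*$. Theorems 1 and 2 remain true if (2) is replaced by least squares in the true order.

### C. Matching Upper Bound

Let $W^{\rm or}$ be the least squares estimate on the true graph.

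**Theorem 3** (Sufficient Rounds). *There is $C$ with the following property. Let $W^*\in\mathcal W_d$, $n\ge d^C$, and $\lambda_r=n^{-1/2-\min(\gamma,1)/4}$ for all $r$. With probability at least $1-2e^{-d}$, the estimate $W^{(k)}$ recovers the graph for every $k\ge1$ satisfying one of these conditions:*

*(a) $n\ge e^{Cd}$;*

*(b) $\gamma=1$ and $k(k-1)>12x$;*

*(c) $\gamma>1$ and $\gamma^k>3+4x$.*

*For these $k$, also $\sqrt n\,\|W^{(k)}-W^{\rm or}\|_F\le n^{-\min(\gamma,1)/8}$.*

This tuning satisfies (4) when $C$ is large enough. In the setting of Theorem 2, the worst-case number of rounds is therefore as follows.

| Exponent | Rounds needed |
|---|---|
| $\gamma<1$ | no finite number suffices |
| $\gamma=1$ | $\Theta(\sqrt x)$ |
| $\gamma>1$ | between $\log_\gamma x-O(\log\log x)$ and $\log_\gamma x+O(1)$ |

For $\gamma=1$ and tuning as in (4), $k$ rounds fail on some graph when $d^C\le n\le\exp(cd/k^2)$. They succeed on all of $\mathcal W_d$ when $n\ge\max\{d^C,\exp(Cd/k^2)\}$.

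The square root has the following source. Each round that leaves a false edge uses up one singular value of the reweighted design. A singular value that lasts $r$ rounds must have size at least $n^{\Omega(r)}$ in the original design. Surviving $k$ rounds thus forces $\det(I+X^\top X/n)\ge n^{\Omega(k^2)}$, while on $\mathcal W_d$ this determinant is at most $11^d$ with high probability.

## IV. The Hard Graph

We construct a graph with $m$ *levels*, each of which delays recovery by one round. Let $R\le n$ be a power of two, later chosen to be a large power of $d$. Take $m=K$ if $\gamma\ge1$, and $m=1$ if $\gamma<1$. We may assume $m\ge1$.

### A. Signs and Amplitudes

Define a unit lower triangular matrix $(u_{li})$ of order $2m$. Its odd rows are rows of the identity. In row $2j$, the entries with $i\le2j$ equal $1$ for even $i$ and $(-1)^j$ for odd $i$. Consecutive even rows are orthogonal:
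$$\sum_{i\le2j}u_{2j+2,i}\,u_{2j,i}=j-j=0.\tag{5}$$

Let $a_{2m},\dots,a_1$ be the smallest powers of two with
$$a_{2m}\ge n^{\gamma+3},\qquad a_{2j-1}=Ra_{2j},\qquad a_{2j}\ge n^{\gamma+3}R^{2m(\gamma-1)}a_{2j+2}^{\gamma}\quad(j<m).\tag{6}$$
For $\gamma<1$, replace the first condition by $a_2^{1-\gamma}\ge n^{\gamma+3}$. When $R^2\le n$, we have $a_l\ge Ra_{l+1}$ for all $l$.

### B. The Graph

A *chain* is a directed path with all weights $2$, in which each node after the first has only one parent. Its length is its number of edges. Below, $N$ denotes the noise of the node being defined, and terms with nonpositive index are omitted.

1. **Input chains.** For $l\le2m$, a chain of length $\log_2a_l$ starts at a source. Its last variable is $U_l$.
2. **Output chains.** For $i\le2m$, a chain of length $i\log_2R$ starts at a variable $B_i$, where
$$B_{2j-1}=U_{2j-1}+N,$$
$$B_{2j}=U_{2j}-U_{2j-4}-B_{2j-2}-(-1)^j(B_{2j-1}+B_{2j-3})+N.$$
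3. **Collectors.** For $i\le 2m$, let $D_i=D_{i-1}+X'_i-2X''_i+N$, where $X_i'$ and $X_i''$ are the last and second last variables of output chain $i$. Thus $D_i$ is a sum of $2i$ noise variables.
4. **Final chain.** A chain starts at $D_{2m}$ and uses all remaining nodes but one. Write $p$ for its last node and $\log_2a_0$ for its length. We require $a_0\ge n^3$. The remaining node $y$ satisfies $X_y=X_p+N_y$.

Subtracting row $2j-4$ of $u$ from row $2j$ and using induction gives
$$\sum_iu_{li}B_i=U_l+(\text{a sum of at most }m\text{ noise variables}).\tag{7}$$
Every other node is an ancestor of $y$, so $y$ is last in every topological order.

By (6), the number of nodes required is $O(\log n)$ for $\gamma<1$, $O(m^2\log n)$ for $\gamma=1$, and $O(m\gamma^m\log n)$ for $\gamma>1$. In each case it is at most $d$ when the constant $c$ in Theorem 2 is small. There are at most $d+8m\le2d$ edges, with weights in $\{\pm1,\pm2\}$. In-degrees are at most five and out-degrees at most three.

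In the regression for $y$, the first round will select one false parent from each output chain. For $\gamma\ge1$, each of the next $m-1$ rounds will remove exactly two of them. For $\gamma<1$, none will ever be removed.

## V. Conclusion

Replacing the NOTEARS threshold by one adaptive Lasso fit can raise the sample size from polynomial to exponential. On $\mathcal W_d$, and for penalty levels satisfying (4), we determined how many rounds are needed to undo this loss. The answer changes at $\gamma=1$, where it is $\Theta(\sqrt{d/\log n})$.

Theorem 1 places no restriction on the tuning, but Theorem 2 requires (4). We do not know whether several rounds with smaller, carefully tuned penalties can do better. Our results also do not describe the average performance on the random graphs simulated in [1].

## References

[1] D. Xu, E. Gao, W. Huang, M. Wang, A. Song, and M. Gong, "On the sparse DAG structure learning based on adaptive Lasso," arXiv:2209.02946, 2022.

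[2] X. Zheng, B. Aragam, P. Ravikumar, and E. P. Xing, "DAGs with NO TEARS: Continuous optimization for structure learning," *NeurIPS*, 2018.

[3] H. Zou, "The adaptive lasso and its oracle properties," *J. Amer. Statist. Assoc.*, vol. 101, 2006.

[4] P. Bühlmann and L. Meier, "Discussion: One-step sparse estimates in nonconcave penalized likelihood models," *Ann. Statist.*, vol. 36, 2008.

[5] E. J. Candès, M. B. Wakin, and S. P. Boyd, "Enhancing sparsity by reweighted $\ell_1$ minimization," *J. Fourier Anal. Appl.*, vol. 14, 2008.

[6] J. Peters and P. Bühlmann, "Identifiability of Gaussian structural equation models with equal error variances," *Biometrika*, vol. 101, 2014.

[7] P.-L. Loh and P. Bühlmann, "High-dimensional learning of linear causal networks via inverse covariance estimation," *J. Mach. Learn. Res.*, vol. 15, 2014.

[8] W. Chen, M. Drton, and Y. S. Wang, "On causal discovery with an equal-variance assumption," *Biometrika*, vol. 106, 2019.

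[9] C. Daskalakis, V. Kandiros, and R. Yao, "Learning Gaussian DAG models without condition number bounds," arXiv:2511.06164, 2025.

[10] A. Reisach, C. Seiler, and S. Weichwald, "Beware of the simulated DAG! Causal discovery benchmarks may be easy to game," *NeurIPS*, 2021.

[11] A. Shojaie and G. Michailidis, "Penalized likelihood methods for estimation of sparse high-dimensional directed acyclic graphs," *Biometrika*, vol. 97, 2010.

[12] S. van de Geer, P. Bühlmann, and S. Zhou, "The adaptive and the thresholded Lasso for potentially misspecified models (and a lower bound for the Lasso)," *Electron. J. Statist.*, vol. 5, 2011.

[13] T. Zhang, "Multi-stage convex relaxation for feature selection," *Bernoulli*, vol. 19, 2013.

[14] J. Fan, L. Xue, and H. Zou, "Strong oracle optimality of folded concave penalized estimation," *Ann. Statist.*, vol. 42, 2014.

[15] J. Kelner, F. Koehler, R. Meka, and D. Rohatgi, "Lasso with latents: Efficient estimation, covariate rescaling, and computational-statistical gaps," arXiv:2402.15409, 2024.

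[16] K. R. Davidson and S. J. Szarek, "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

[17] A. Dembo and O. Zeitouni, *Large Deviations Techniques and Applications*, 2nd ed., Springer, 1998.

[18] M. J. Wainwright, "Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso)," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

## VI. Proof of Theorems

### A. Preliminaries

We divide $X$ and $N$ by $\sqrt n$, so that $\widehat\Sigma=X^\top X$. Their columns are $X_v$ and $N_v$, and $\|\cdot\|$ is the Euclidean norm. We write $s_i(\cdot)$ for the $i$-th largest singular value.

We write $A\lesssim B$ if $A\le d^CB$ for a constant $C$ depending only on $\gamma$, and $A\simeq B$ if both directions hold. The symbol $\tilde O(B)$ denotes a quantity of norm $\lesssim B$.

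Let $\mathcal E$ be the event $\|N^\top N-I\|_{\rm op}\le\epsilon:=6\sqrt{d/n}$. The singular values of an $n\times d$ standard Gaussian matrix lie within $\sqrt d+t$ of $\sqrt n$ with probability at least $1-2e^{-t^2/2}$ [16]. Hence $P(\mathcal E)\ge1-2e^{-d}$ for $n\ge144d$. On $\mathcal E$,
$$(1-\epsilon)\Sigma\preceq\widehat\Sigma\preceq(1+\epsilon)\Sigma.$$

If the initial order is not topological for $W^*$, a true edge is missing in every round. Suppose it is topological, and fix a node $j$ with predecessor set $V$. Write $w^*,w^{(r)}\in\mathbb R^V$ for the corresponding columns of $W^*,W^{(r)}$. Let $z$ be the projection of $N_j$ on $\operatorname{span}X_V=\operatorname{span}N_V$. Then $X_V(w^{(0)}-w^*)=z$, and $\|z\|\le2\epsilon$ on $\mathcal E$.

Put $c_v=|w_v^{(r-1)}|^{-\gamma}$. A vector $w$ supported within the support of $w^{(r-1)}$ equals $w^{(r)}$ if and only if $e=z-X_V(w-w^*)$ satisfies, for all $v$ in that support,
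$$|\langle X_v,e\rangle|\le\lambda_rc_v,\qquad\langle X_v,e\rangle=\lambda_rc_v\operatorname{sign}(w_v)\ \text{ if }w_v\ne0.\tag{8}$$

When $V$ is a fixed set, conditionally on $N_V$,
$$w^{(0)}-w^*\sim N(0,\widehat\Sigma_{VV}^{-1}/n).\tag{9}$$
On the event $\|N_V^\top N_V-I\|_{\rm op}\le\epsilon$, which contains $\mathcal E$, the matrix $\widehat\Sigma_{VV}^{-1}$ is within a factor two of $L_{VV}L_{VV}^\top$ in the semidefinite order. The diagonal entries of the latter are at least one.

**Lemma 1.** *Let $W^*\in\mathcal W_d$ and $n\ge Cd^3$. On $\mathcal E$,*
$$s_d(\widehat\Sigma)\ge\mu:=\frac1{18d},\qquad\det(I+\widehat\Sigma)\le11^d.$$
*Moreover, the initial order is topological, and $\|w^{(0)}-w^*\|\le51d/\sqrt n$ in every column.*

*Proof.* We have $\operatorname{Tr}\Sigma^{-1}=\|L\|_F^2\le9d$, which gives the first bound. Since $\det\Sigma=1$, the arithmetic–geometric mean inequality gives
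$$\det(I+\widehat\Sigma)\le\det(I+2\Sigma)=\det(\Sigma^{-1}+2I)\le11^d.$$

For any order, let $\sigma_j^2$ be the variance of variable $j$ given its predecessors. The product of these variances is one, so
$$\sum_j\sigma_j^2=d+\sum_j(\sigma_j^2-1-\log\sigma_j^2).$$
If the order is not topological, take the first node $j$ with a parent outside its predecessor set. That set is closed under taking ancestors. Among the missing parents, let $v$ be last in a true topological order. The noise of $v$ enters variable $j$ with coefficient $W^*_{vj}$ and enters no predecessor. Hence $\sigma_j^2\ge5/4$ and $\sum_j\sigma_j^2\ge d+1/40$.

The empirical loss of every $W$ is within a factor $1\pm\epsilon$ of its population loss. For $\epsilon\le1/(100d)$, such an order therefore cannot minimize (2). Finally, $\|w^{(0)}-w^*\|\le\|z\|/\sqrt\mu$. ∎

### B. Proof of Theorem 1

Let $q=\lceil\log_2d\rceil$.

**Lemma 2.** *Let the graph be the path and $n\ge d^2$. Suppose there are $q$ nodes $j$, each with parent $p=j-1$, for which $|W^*_{pj}|\in[1/2,1]$ and some $v<p$ satisfies*
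$$\Sigma_{vp}^2\ge\tfrac13\Sigma_{vv}\Sigma_{pp},\qquad|\Sigma_{vp}|\ge\Gamma\Sigma_{pp}.$$
*If $(q^2\sqrt n)^\gamma<2^{-\gamma-1}\Gamma$, the probability that some $\lambda_1$ recovers the graph is $O(1/q)$.*

*Proof.* The path has one topological order, so it suffices to study the regressions in that order. For each such $j$, put
$$b=\widehat\Sigma_{vp}/\widehat\Sigma_{pp},\qquad\tilde X_v=X_v-bX_p,\qquad s=\operatorname{sign}W^*_{pj}.$$

On $\mathcal E$ we have $|\widehat\Sigma_{vp}-\Sigma_{vp}|\le\epsilon\sqrt{\Sigma_{vv}\Sigma_{pp}}$, so $|b|\ge\Gamma/2$. Also $\widehat\Sigma_{pj}$ has sign $s$. The number $w_p^{(0)}-W^*_{pj}$ is the coefficient of $N_p$ in $z$, so $|w_p^{(0)}|\le2$. By (9), outside an event of probability $O(1/q)$, we have $|w_v^{(0)}|\ge q^{-2}n^{-1/2}$ for all $q$ nodes $j$. Then $c_v<|b|c_p$ for each of them.

Given $N_1,\dots,N_{j-1}$, the event $sb\langle\tilde X_v,N_j\rangle>0$ has probability $1/2$. Hence it occurs for some $j$ with probability $1-2^{-q}$. Suppose that, for this $j$, the vector $w^{(1)}$ has support $\{p\}$. Its nonzero entry has sign $s$, and (8) gives
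$$\lambda_1c_v\ge|\langle X_v,e\rangle|=|\langle\tilde X_v,N_j\rangle+sb\lambda_1c_p|>|b|\lambda_1c_p.$$
This contradicts $c_v<|b|c_p$ for every $\lambda_1\ge0$. ∎

*Part (a).* Take $v=\lfloor d/2\rfloor$ and $p=v+t$ with $v-q\le t\le v-1$. Then
$$\Sigma_{vp}=2^{-t}\Sigma_{vv},\qquad4^{-t}\Sigma_{vv}\ge1,\qquad\Sigma_{pp}\le4^{-t}\Sigma_{vv}+4/3.$$
The squared correlation is at least $3/7$, and $\Sigma_{vp}/\Sigma_{pp}\ge2^t/3\ge2^{d/2}/(9d)$. Since $n^{\gamma/2}\le2^{d/2}d^{-3/2}$, Lemma 2 applies.

*Part (b).* For $w\sim N(0,4)$ and $|\theta|<1$, the series for the log-gamma function at $1/2$ gives
$$\psi(\theta):=\log E|w|^{-\theta}=-\frac{\log2-\gamma_E}2\,\theta+\sum_{i\ge2}(1-2^{-i})\zeta(i)\frac{\theta^i}i,$$
where $\gamma_E$ is Euler's constant. Thus $E\log|w|=-\psi'(0)>0$. For $\theta>0$ we have $\psi(\theta)\ge-0.058\theta+0.616\theta^2+0.35\theta^3$, which is positive at $1/11$. So $\psi$ has a root $\theta_*\in(0,1/11)$.

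Put $a=\psi'(\theta_*)>0$. By Cramér's theorem [17], a product of $t$ weights has magnitude at most $e^{-at}$ with probability $e^{-\theta_*at+o(t)}$. Take $t=\lceil11a^{-1}\log d\rceil$, and split the second half of the path into blocks of $t+1$ edges. Call a block *good* if its first $t$ weights have product of magnitude at most $d^{-11}$ and its last weight has magnitude in $[1/2,1]$.

The blocks are independent, and the expected number of good blocks is at least $d^{1-11\theta_*-o(1)}$. With probability tending to one, the following all hold:

- There are at least $q$ good blocks.
- All weights have magnitude at most $\log d$.
- For all $i\ge d/2$, $\Sigma_{ii}\ge\prod_{l<i}(W^*_{l,l+1})^2\ge e^{cd}$, by the law of large numbers.

Let a good block start at $v$ and end with $p\to j$. Variable $p$ equals $\beta$ times variable $v$, with $|\beta|\le d^{-11}$, plus independent noise of variance at most $t(\log d)^{2t}=e^{o(d)}$. Their squared correlation therefore tends to one, and $|\Sigma_{vp}|/\Sigma_{pp}\ge d^{11}/3$. Since $n^{\gamma/2}\le d^{10.5}$, Lemma 2 applies conditionally on the weights. ∎

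### C. Proof of Theorem 2

We use the graph of Section IV. The constants hidden in $\lesssim$ will not depend on $R$ or on the round. We choose $R$ to be a power of two in $[d^{C'},2d^{C'}]$, with $C'$ large compared with those constants. We then choose $C_0$ and $C$ so that
$$\lambda_r\ge R^2n^{-(1+\gamma)/2},\qquad n\ge R^2,\qquad n^{\gamma/2}\ge R.$$
We may assume that the initial order is topological. Except in Step 1, we study the column of $y$. Its predecessors are all the other nodes, and its only parent is $p$.

**Step 1: Large penalties.** Let $i\to j$ be the first edge of an input chain. On $\mathcal E$, both $\|X_i\|$ and $\|X_j\|$ are bounded by a constant. In every round, the residual in column $j$ has norm at most $\|X_j\|$, by comparison with the zero vector. Lemma 1 then gives $|W_{ij}^{(r-1)}|\le2\|X_j\|/\sqrt\mu\lesssim1$.

If $W_{ij}^{(r)}\ne0$, (8) implies $\lambda_r\lesssim1$. So a penalty $\lambda_r>n$ deletes a true edge permanently. From now on we assume $\lambda_r\le n$.

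**Step 2: A good event.** Put $\xi_l=U_l/a_l$ for $1\le l\le 2m$, and $\xi_0=X_p/a_0$. These are combinations of disjoint sets of noise columns. On $\mathcal E$,
$$\|\xi_l\|\simeq1,\qquad|\langle\xi_l,\xi_{l'}\rangle|\lesssim n^{-1/2}\quad(l\ne l').$$

With probability $1-O(1/d)$, the event $\mathcal E$ and the following two properties hold.

- **(G1)** $|w_v^{(0)}|\simeq n^{-1/2}$ for all $v\ne p$, and $|\langle\xi_l,z\rangle|\simeq n^{-1/2}$ for all $l\ge1$.
- **(G2)** Give the node $v$ at position $t\ge0$ of an output chain the score $2^t|w_v^{(0)}|^\gamma$. In each output chain, every score other than the largest is at most $1-d^{-3}$ times the largest.

The upper bounds in (G1) follow from $\mathcal E$ and Lemma 1. For the lower bounds, condition on $N_V$. Each quantity is centered Gaussian with variance at least $1/(2n)$, by (9) and $\langle\xi_l,z\rangle=\langle\xi_l,N_y\rangle$. So each has magnitude below $d^{-2}n^{-1/2}$ with probability $O(d^{-2})$.

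For (G2), consider a principal $2\times2$ block of $L_{VV}L_{VV}^\top$. Its diagonal entries are at most $13$. Its determinant is at least one by the Cauchy–Binet formula, because principal minors of $L$ equal one. By (9), the pair $(w_v^{(0)},w_{v'}^{(0)})$ is thus centered Gaussian with bounded condition number, and $\log|w_v^{(0)}/w_{v'}^{(0)}|$ has a bounded density. A union bound over at most $d^2$ pairs proves (G2).

We work on this event, which does not involve the penalty levels. Let $v_i$ be the node of largest score in output chain $i$, and let $t_i$ be its position. By (G1), $2^{t_i}\simeq R^i$.

For positions $t,t'$ in any chain, with columns $Y_t,Y_{t'}$, summing the geometric series of noise terms gives
$$\|Y_t-2^{t-t'}Y_{t'}\|\le2\cdot2^{\max(t-t',0)}.\tag{10}$$
Put $Z_i=2^{-t_i}X_{v_i}$, so that $Z_i=B_i+\tilde O(1)$. By (7),
$$\Xi_l:=a_l^{-1}\sum_iu_{li}Z_i=\xi_l+\tilde O(1/a_l)\qquad(1\le l\le2m).\tag{11}$$
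Set $\Xi_0=\xi_0$. For $1\le j\le m$, define
$$\beta_j=\frac{\langle\xi_{2j},z\rangle}{a_{2j}\|\xi_{2j}\|^2},\qquad\text{so that}\quad|\beta_j|\simeq\frac1{a_{2j}\sqrt n}.$$

**Step 3: A candidate solution.** We use a primal–dual witness, as in [18].

**Lemma 3.** *Let $1\le j\le m$, $|h_0|\le a_0/n$, and $|h_i|\le a_{2j}/n$ for $1\le i\le2j$. There is a unique vector $e=z-\alpha_0X_p-\sum_{i=1}^{2j}\alpha_iZ_i$ with $\langle X_p,e\rangle=h_0$ and $\langle Z_i,e\rangle=h_i$ for $1\le i\le2j$. It satisfies*
$$\|e\|\lesssim n^{-1/2},\qquad|\alpha_0|\lesssim n^{-1/2},\qquad\alpha_i=u_{2j,i}\,\beta_j\,(1+\tilde O(1/R)).$$

*Proof.* Since $u$ is unit triangular, $\Xi_0,\dots,\Xi_{2j}$ is a basis of the span of $X_p,Z_1,\dots,Z_{2j}$. Write $e=z-\sum_{l=0}^{2j}\theta_l\Xi_l$. The prescribed inner products determine $\langle\Xi_l,e\rangle$, and this is $\tilde O(1/n)$ because $a_l\ge a_{2j}$ for $1\le l\le 2j$.

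The Gram matrix of the basis is $\operatorname{diag}(\|\xi_l\|^2)+\tilde O(n^{-1/2})$, and $\|z\|\lesssim n^{-1/2}$. Solving the linear system gives
$$\theta_l=\langle\xi_l,z\rangle/\|\xi_l\|^2+\tilde O(1/n).$$
This bounds $e$ and $\alpha_0=\theta_0/a_0$. For $i\ge1$, we have $\alpha_i=\sum_{l=i}^{2j}u_{li}\theta_l/a_l$. The term $l=2j$ is $u_{2j,i}\beta_j(1+\tilde O(n^{-1/2}))$. The other terms are $\tilde O(|\beta_j|/R)$, because their denominators are at least $Ra_{2j}$. ∎

Say that $w$ has *level $j$* if its support is $\{p,v_1,\dots,v_{2j}\}$, $|w_p-1|\le1/2$, and
$$2^{t_i}w_{v_i}=u_{2j,i}\beta_j(1+\tilde O(1/R))\qquad(1\le i\le2j),$$
with the constant of Lemma 3.

In round $r$, define
$$\omega_i=\lambda_r2^{-t_i}|w_{v_i}^{(r-1)}|^{-\gamma},\qquad h_0=\lambda_r|w_p^{(r-1)}|^{-\gamma},\qquad h_i=\omega_i\operatorname{sign}(u_{2j,i}\beta_j).$$
We have $h_0\le2^\gamma n\le a_0/n$ whenever $|w_p^{(r-1)}-1|\le1/2$. Suppose also that
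$$\omega_i\le a_{2j}/n\qquad(1\le i\le2j).\tag{12}$$
Then Lemma 3 gives a vector of level $j$, namely $w_p=1+\alpha_0$ and $w_{v_i}=2^{-t_i}\alpha_i$. It satisfies the equalities in (8). To show that it equals $w^{(r)}$, it remains to check the inequalities in (8) at the other nodes in the support of $w^{(r-1)}$.

**Step 4: The first round has level $m$.** Take $j=m$. By (G1), $\omega_i\lesssim n^{1+\gamma/2}$, so (12) follows from (6).

Put $\pi=\lambda_1n^{\gamma/2}$. Then $\lambda_1c_v\simeq\pi$ for every $v\ne p$. Moreover,
$$\|e\|\lesssim n^{-1/2}\le\pi/R^2,\qquad|h_i|\lesssim\pi/R\quad(0\le i\le2m).$$
Here we used $2^{t_i}\gtrsim R$ for $i\ge1$, and $n^{\gamma/2}\ge R$ for $i=0$. There are four kinds of nodes to check.

- For a node $v$ at position $t\ne t_i$ of output chain $i$, (10) and (G2) give
$$|\langle X_v,e\rangle|\le2^{t-t_i}\lambda_1c_{v_i}+\tilde O(\|e\|)\le(1-d^{-3})\lambda_1c_v+\tilde O(\pi/R^2).$$
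- For input chain $l$, (11) gives $\langle U_l,e\rangle=\sum_iu_{li}h_i+\tilde O(\|e\|)=\tilde O(\pi/R)$. By (10), the same bound holds along the chain.
- For the final chain, (10) gives $|\langle X_v,e\rangle|\le h_0+2\|e\|\lesssim\pi/R$.
- For a collector, $\|X_v\|\lesssim1$, so $|\langle X_v,e\rangle|\lesssim\pi/R^2$.

In each case $|\langle X_v,e\rangle|<\lambda_1c_v$, by the choice of $R$. Hence $w^{(1)}$ has level $m$.

**Step 5: Later rounds for $\gamma<1$.** Here $m=1$. If $w^{(r-1)}$ has level one, then
$$\omega_i\lesssim n\,(a_2\sqrt n)^\gamma.$$
This gives (12), because $a_2^{1-\gamma}\ge n^{\gamma+3}$. There is no other node to check. So $w^{(r)}$ has level one for every $r$, and two false edges remain forever.

**Step 6: Later rounds for $\gamma\ge1$.** Suppose $w^{(r-1)}$ has level $j+1$, with $j\ge1$. For $i\le2j+2$,
$$\omega_i=\lambda_r\,2^{(\gamma-1)t_i}\,|\beta_{j+1}|^{-\gamma}\,(1+\tilde O(1/R)).\tag{13}$$
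The bounds on $\lambda_r$ give
$$R^2a_{2j+2}\,n^{-1/2}\ \lesssim\ \omega_i\ \lesssim\ n^{1+\gamma/2}R^{2m(\gamma-1)}a_{2j+2}^\gamma.$$
The upper bound and (6) imply (12). It remains to show $|\langle Z_i,e\rangle|\le\omega_i$ for $i=2j+1$ and $i=2j+2$.

Since $Z_{2j+1}=a_{2j+1}\Xi_{2j+1}$, the lower bound on $\omega_i$ gives
$$|\langle Z_{2j+1},e\rangle|\lesssim Ra_{2j+2}n^{-1/2}\lesssim\min(\omega_{2j+1},\omega_{2j+2})/R.$$
This settles $i=2j+1$. Next, (11) with $l=2j+2$ gives
$$\langle Z_{2j+2},e\rangle=-\sum_{i=1}^{2j}u_{2j+2,i}\,h_i+\tilde O(\omega_{2j+2}/R).$$

If $\gamma=1$, then (13) gives $h_i=\operatorname{sign}(\beta_j)\,u_{2j,i}\,\omega_{2j+2}(1+\tilde O(1/R))$. By the orthogonality (5), the sum is $\tilde O(\omega_{2j+2}/R)$.

If $\gamma>1$, then (13) and $2^{t_i}\simeq R^i$ give $|h_i|\lesssim R^{-(\gamma-1)}\omega_{2j+2}$ for $1\le i\le2j$.

In both cases $|\langle Z_{2j+2},e\rangle|<\omega_{2j+2}$, so $w^{(r)}$ has level $j$. Lemma 3 supplies the relative error afresh in each round, so errors do not accumulate.

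By induction, $w^{(r)}$ has level $m-r+1$ for $1\le r\le m=K$. Each of these vectors contains false edges. ∎

### D. Proof of Theorem 3

We work on $\mathcal E$ and write $\lambda$ for the common penalty level. By Lemma 1, the initial order is topological. Fix a column, with true parents $S$ and other predecessors $T=V\setminus S$. The argument is deterministic on $\mathcal E$, so it applies to all columns at once.

**Step 1: Contraction.** Put
$$\Delta=2\epsilon+4^\gamma\lambda\sqrt{d/\mu}\lesssim n^{-1/2}.$$
Suppose $|w_v^{(r-1)}|\ge1/4$ for all $v\in S$. This holds for $r=1$ by Lemma 1.

Let $w=w^{(r)}$, $f=X_V(w-w^*)$ and $e=z-f$. Multiply the optimality conditions (8) by $w_v-w_v^*$ and sum. Since $\|w-w^*\|\le\|f\|/\sqrt\mu$, this gives
$$\|f\|^2+\lambda\sum_{v\in T}c_v|w_v|\le\|z\|\|f\|+\lambda\|c_S\|\,\|w-w^*\|\le\Delta\|f\|,$$
where terms with $w_v=0$ are omitted. Therefore
$$\|f\|\le\Delta,\quad\|e\|\le2\Delta,\quad\|X_S^\top e\|\le\Delta,\quad\sum_{v\in T}c_v|w_v|\le\Delta^2/\lambda.\tag{14}$$
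Also $\|w-w^*\|\le\Delta/\sqrt\mu\le1/4$. By induction, (14) holds in every round and no true edge is lost.

Let $\delta_r=\|w_T^{(r)}\|_\infty$. Then $\delta_0\lesssim n^{-1/2}$, and in particular $\delta_0\le n^{-1/3}$. For $\gamma\ge1$ we have $\lambda=n^{-3/4}$, so (14) gives
$$\delta_r\le n^{-1/5}\delta_{r-1}^\gamma.\tag{15}$$

**Step 2: Conditions (a) and (c).** By Lemma 1, $\|X_v\|\le11^{d/2}$. If $w_T^{(k)}\ne0$, then (8) and (14) imply
$$\lambda\le2\Delta\,11^{d/2}\,\delta_{k-1}^\gamma.$$
For $k=1$, this gives $n^{\gamma/4}\lesssim11^{d/2}$, which is false under (a). Since supports only shrink, this proves (a) for all $k$.

For $\gamma>1$, (15) gives $\delta_{k-1}^\gamma\le n^{-\gamma^k/3}$. Hence $n^{\gamma^k/3}\le n^{3/4}11^{d/2}$, so $\gamma^k\le3+4x$. This proves (c).

**Step 3: Removing the true parents.** Now let $\gamma=1$. Write $X_T=\tilde X+X_SH$ with $X_S^\top\tilde X=0$, and define
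$$Y=\begin{pmatrix}\tilde X\\ H\end{pmatrix},\qquad\rho=3\Delta/\sqrt\mu\lesssim n^{-1/2}.$$
Since $X_S^\top X_S\succeq\mu I$ and $\mu\le1$, we have $Y^\top Y\preceq\mu^{-1}X_T^\top X_T$. Thus
$$s_i(Y)^2\le s_i(\widehat\Sigma)/\mu.\tag{16}$$

In any round,
$$f=\tilde Xw_T+X_S(Hw_T+w_S-w_S^*),$$
and the two terms are orthogonal. Hence $\|\tilde Xw_T\|\le\Delta$ and $\|Hw_T\|\le2\Delta/\sqrt\mu$. Let $e'$ be the vector obtained by stacking $e$ and $X_S^\top e$. Then
$$\|Yw_T\|\le\rho,\qquad\|e'\|\le\rho,\qquad Y^\top e'=X_T^\top e.\tag{17}$$

**Step 4: Each round uses up a singular value.** Put $a=\lambda/(3\rho)$ and
$$M_r=Y\operatorname{diag}(|w_T^{(r)}|).$$
Let $\nu_r$ be the number of singular values of $M_r$ that are at least $a$.

**Lemma 4.** *If $w_T^{(r+1)}\ne0$, then $\nu_{r+1}\le\nu_r-1$.*

*Proof.* For $v\in T$, let $t_v=w_v^{(r+1)}/|w_v^{(r)}|$, with $0/0=0$, and let $\tau=\|t\|_1>0$. Write $M=M_r$, and take $e'$ from round $r+1$. By (8) and (17),
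$$\|Mt\|\le\rho,\qquad\|e'\|\le\rho,\qquad\|M^\top e'\|_\infty\le\lambda,\qquad\langle Mt,e'\rangle=\lambda\tau.$$

Let $M=\sum_is_i\phi_i\chi_i^\top$ be a singular value decomposition, and put $b=3\sqrt d\,\rho/\tau$. Then
$$\lambda\tau=\sum_is_i\langle t,\chi_i\rangle\langle e',\phi_i\rangle.$$
The terms with $s_i<a$ contribute at most $a\|t\|\|e'\|\le\lambda\tau/3$. Each term with $s_i>b$ equals $s_i^{-1}\langle Mt,\phi_i\rangle\langle M^\top e',\chi_i\rangle$. Together these contribute at most $\rho\lambda\sqrt d/b=\lambda\tau/3$. Hence some $s_i$ lies in $[a,b]$, and for this index $\nu_r\ge i$.

On the other hand, $M_{r+1}=M\operatorname{diag}(|t|)$, so
$$s_i(M_{r+1})\le\tau s_i\le3\sqrt d\,\rho<a.$$
The last inequality holds because $\rho^2\lesssim1/n$ and $\lambda=n^{-3/4}$. Hence $\nu_{r+1}\le i-1$. ∎

**Step 5: Condition (b).** Suppose $w_T^{(k)}\ne0$. Then $w_T^{(r)}\ne0$ for all $r\le k$, and Lemma 4 gives $\nu_r\ge k-r$. For $0\le r<k$ we therefore have
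$$a\le s_{k-r}(M_r)\le\delta_r\,s_{k-r}(Y).$$
By (15), $\delta_r\le n^{-1/3-r/5}$. Also $\mu a^2\gtrsim n^{-1/2}$. Together with (16) and $n\ge d^C$, these give
$$s_{k-r}(\widehat\Sigma)\ge\mu a^2/\delta_r^2\ge n^{2r/5}.$$
Multiplying over $r=0,\dots,k-1$ and using Lemma 1,
$$n^{k(k-1)/5}\le\det(I+\widehat\Sigma)\le11^d.$$
Since $5\log11<12$, we obtain $k(k-1)\le12x$. This proves (b).

**Step 6: Distance to the oracle.** Once $w_T^{(k)}=0$, (8) gives
$$w_S^{(k)}-w_S^{\rm or}=-\lambda\,\widehat\Sigma_{SS}^{-1}\bigl(c_S\circ\operatorname{sign}w_S^{(k)}\bigr).$$
Hence $\|W^{(k)}-W^{\rm or}\|_F\lesssim\lambda$. The stated bound follows from $n\ge d^C$. ∎
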